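# A Short Proof of Optimal Loading for Non-suspect Families

Claude

*Autonomous unpublished manuscript*

## Abstract

*Frasconi, Gori, Fanelli, and Protasi showed that canonical gradient descent solves strongly non-suspect loading problems with $m$ weights and $n$ examples at the optimal cost $\Theta(mn)$. We prove this by means of two one-line inequalities in which the dimension never appears. They give the original quantization step, the original number of iterations, and the consistency of the discretization, with no matrix norms and no convergence theory for Euler's method. We also make explicit the model of computation behind the word "optimal", prove the lower bound in it for each individual problem, and show that neither of its two conditions can be dropped.*

**Index Terms-** Computational complexity, gradient descent, loading problem, non-suspiciousness.

## 1. Introduction

One epoch of Backpropagation costs $\Theta(mn)$, so the complexity of learning depends on how the number of epochs grows with the problem. The main result of Frasconi, Gori, Fanelli, and Protasi [4, Theorem 2] concerns families in which every partial derivative of the error stays away from zero during learning and every second derivative is bounded. For these families a rescaled gradient descent needs a bounded number of epochs, and is optimal.

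The proof in [4] sums Taylor remainders along the trajectory and calls on three further facts. The Euclidean norm of the gradient is at least of order $\sqrt m$. The spectral norm of the Hessian is at most of order $m$, so that the powers of $m$ cancel. Finally, a convergence theorem for Euler's method connects the discrete and continuous dynamics. Bounds on the two norms also underlie the extension to nonlinear equations in [2].¹ The shortest alternative we know is the standard descent-lemma argument (see e.g. [5, 9]). Applied here, it avoids the third fact but still needs the first two.

In this paper we keep Taylor's formula and remove all three. Every weight moves against its own partial derivative, so every unit of movement lowers the error by a definite amount to first order. Canonical descent prescribes the first-order decrease, and therefore limits the total movement of the weights. This total movement is exactly what controls the remainder. Measuring steps by the sum of their absolute coordinates is familiar from greedy coordinate descent [7, Appendix G.1]. Our contribution is to observe that the hypotheses of [4] bound this sum directly. For the lower bound we use the classical adversary method [6], as applied to finite sums in [1].

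¹ We know [2] only from its abstract, and have not seen the technical report cited in [4].

## 2. Loading problems and their cost

Let $\mathcal S(U,W)$ be the output of a multilayer perceptron with input $U$ and weights $W\in\mathbb R^m$. A training set is a list of pairs $(U_q,d_q)$, $q=1,\dots,n$, with targets in $\{d^-,d^+\}$. Its error function is

$$E(W)=\frac1n\sum_{q=1}^n e\big(\mathcal S(U_q,W)-d_q\big),$$

where $e\ge0$ is a distance or a squared distance, and $E$ is of class $\mathcal C^2$. The *loading problem* with tolerance $\epsilon_e$ asks for weights with $E(W)<\epsilon_e$. We count arithmetic operations. *Presenting* an example to the network costs $\Theta(m)$ and, by Backpropagation [8], yields the corresponding term of $E$ and its gradient.

The best error that can be guaranteed without seeing a target is

$$\kappa\doteq\inf_y\max\{e(y-d^-),\,e(y-d^+)\},$$

which is positive by the triangle inequality. Lower bounds are stated for $\epsilon_e<\kappa$, since for $\epsilon_e>\kappa$ a constant output fits every training set.

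The optimality argument of [4] holds that a competitor must inspect the examples and must deal with all the weights, and it multiplies the two costs. The following definition makes this model explicit.

**Definition 1** *A* loading algorithm *for tolerance $\epsilon_e$ receives a training set and initial weights, and satisfies two conditions:*

1. *it obtains information about an example only by presenting it to the network;*
2. *on any input on which it halts, it returns weights with $E(W)<\epsilon_e$.*

Its other computations are unrestricted. It need not use gradients, and it need not always halt.

## 3. Canonical descent and non-suspiciousness

Given initial weights $W_0$ and a time $\sigma>0$, put $E_0=E(W_0)$ and $\eta=E_0/\sigma$. The canonical flow is

$$\frac{dW}{dt}=-\eta\,\frac{\nabla E}{\|\nabla E\|^2}.\tag{1}$$

By the chain rule, the error along any solution is $E_0-\eta t$, so solutions exist only for $t\le\sigma$. With quantization step $\tau$, the learning algorithm is

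$$W_{k+1}=W_k-\tau\eta\,\frac{\nabla E(W_k)}{\|\nabla E(W_k)\|^2}.\tag{2}$$

We write $E_k=E(W_k)$. With the stopping criterion $E_k<\epsilon_e$, iteration (2) is a loading algorithm. The next definition collects the hypotheses of [4, Definitions 2–4].

**Definition 2** *A family of loading problems is* strongly non-suspect *if there is $h>0$, and for every level $\epsilon>0$ there is $\epsilon_s>0$, such that all members with $m$ and $n$ large enough satisfy:*

- (A) *an oracle, whose cost does not depend on $m$ and $n$, supplies a point $W_0$ for which $|\partial_jE(W_k)|>\epsilon_s$ for all $j$ whenever $E_k>\epsilon$;*
- (B) *$|\partial_i\partial_jE|<h$ for all $i,j$.*

As in [4], $E_0$ is bounded over the family, which a squashing output unit guarantees.

## 4. The error along the discrete trajectory

**Theorem 1** *Assume (A) and (B) at a level $\epsilon<E_0$, and let*

$$0<\tau\le\tau^*\doteq\frac{2\sigma\epsilon_s^2\,\epsilon}{hE_0^2}.$$

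*Then the first index $K$ with $E_K\le\epsilon$ satisfies $K\le\lceil\sigma/\tau\rceil$, and*

$$\big|E_k-(E_0-\eta k\tau)\big|\le\frac{k\tau}{\sigma}\cdot\frac{\tau}{\tau^*}\,\epsilon\qquad\text{for all }k\le K.\tag{3}$$

*Proof:* Allow $K=\infty$ for the moment. For $k<K$, write $g=\nabla E(W_k)$ and $\Delta=W_{k+1}-W_k$. By (2), $g_j$ and $\Delta_j$ have opposite signs, so (A) gives

$$\tau\eta=-\sum_j g_j\Delta_j=\sum_j|g_j|\,|\Delta_j|\ \ge\ \epsilon_s\sum_j|\Delta_j|.\tag{4}$$

Taylor's formula, (B), and (4) then give

$$|E_{k+1}-E_k+\tau\eta|\le\frac h2\sum_{i,j}|\Delta_i|\,|\Delta_j|\le\frac h2\Big(\frac{\tau\eta}{\epsilon_s}\Big)^2=\frac\tau\sigma\cdot\frac{\tau}{\tau^*}\,\epsilon.\tag{5}$$

Summing (5) over the steps proves (3). Since $\tau\le\tau^*$, it follows that $E_k\le E_0-(k\tau/\sigma)(E_0-\epsilon)$ for $k\le K$. The right side is at most $\epsilon$ at $k=\lceil\sigma/\tau\rceil$, so $K$ cannot exceed this value. $\diamond$

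This recovers both assertions of [4, Theorem 1]. For $\tau=\tau^*$, the number of steps is at most the original value $hE_0^2/(2\epsilon_s^2\epsilon)$, rounded up. Moreover, by (3) the discrete and continuous errors differ by at most $\epsilon\tau/\tau^*$ at every time $k\tau\le\sigma$ with $k\le K$. This tends to zero with $\tau$, which is consistency in the sense of [4, Definition 1].

Note that the proof uses only the relations $g_j\Delta_j\le0$ and $\sum_jg_j\Delta_j=-\tau\eta$. Under (A) and (B) it therefore applies unchanged to sign-based updates, to separate learning rates for each weight, and to updates of one weight at a time, all normalized in this way. In the last case the Euclidean estimate would lose a factor $m$.

The variants of (A) mentioned in [4] are also covered. If one knows only that $\|g\|\ge\gamma$, then (2) gives $\sum_j|\Delta_j|\le\sqrt m\,\tau\eta/\gamma$, which is (4) with $\gamma/\sqrt m$ in place of $\epsilon_s$. When (A) holds after a rotation, or for a fixed fraction of the coordinates, $\gamma$ is of order $\sqrt m$ and the number of steps stays bounded. For weak oracles $\gamma$ is constant, and we obtain $O(m)$ steps.

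## 5. Optimality of non-suspect loading

We can now prove the main theorem of [4]. Given $\epsilon_e>0$, fix a level $0<\epsilon<\epsilon_e$ and take $\tau=\theta\tau^*$, with any fixed $\theta\in(0,1]$. The lower level serves only to meet a strict stopping criterion. For the criterion $E\le\epsilon_e$ one can take $\epsilon=\epsilon_e$.

**Theorem 2** *On the members of a strongly non-suspect family, algorithm (2) with stopping criterion $E(W)<\epsilon_e$ takes $\Theta(mn)$ operations. For $\epsilon_e<\kappa$ it is optimal on each member: every loading algorithm takes $\Omega(mn)$ operations on that same problem.*

*Proof:* If $E_0\le\epsilon$, the algorithm stops at its first test. Otherwise, by Theorem 1, it stops within $\lceil hE_0^2/(2\theta\epsilon_s^2\epsilon)\rceil$ steps, a number bounded independently of $m$ and $n$. Each test or step costs $\Theta(mn)$, which proves the first claim.

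Now suppose a loading algorithm returns $W$ with $u$ examples never presented. Give each of these the target whose error at $W$ is larger, and hence at least $\kappa$. From the same initial weights the algorithm runs as before and returns $W$, so $\kappa u/n<\epsilon_e$. It has therefore presented more than $(1-\epsilon_e/\kappa)n$ examples, each at cost $\Theta(m)$. $\diamond$

The same argument covers randomized algorithms that never err, by fixing their random bits. The proof is now complete. The two observations below concern only the meaning of "optimal".

*Optimality on each problem requires both conditions of Definition 1.* Take one neuron $\tanh(W\cdot U)$, targets $\pm1$, inputs $U_q=d_q(1,\dots,1)$, and $e(x)=x^2/2$. With $y=\tanh\sum_jW_j$ we have

$$E=\tfrac12(1-y)^2,\qquad \partial_jE=-(1-y)^2(1+y).$$

From $W_0=0$ all weights increase, so $y\ge0$ and $|\partial_jE|\ge2E$. The second derivatives are a fixed polynomial in $y\in(-1,1)$. The family is thus strongly non-suspect.

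Yet every member is loaded by $W=(C,0,\dots,0)$, with $C$ depending only on $\epsilon_e$. Without condition 2, an algorithm can return this vector in time $O(m)$. Without condition 1, it can test the vector on any training set in time $O(m+n)$, by reading the target and the first input of each example. So optimality on each problem against unrestricted competitors is false, and [4, Theorem 2] cannot be read in that way. See [3] for sublinear randomized training of perceptrons.

*Worst-case optimality over the whole class requires neither condition.* The class of non-suspect families is defined in [4] for general parametrical systems, and it contains a family on which every deterministic algorithm needs $\Omega(mn)$ operations. Take $2m$ inputs, let $z$ and $v$ be the sums of the first and the last $m$ of them, and let the output be $wz+v$, where $w=\sum_jW_j$. This is a linear network with $m$ adjustable and $O(m)$ fixed connections, so a presentation again costs $\Theta(m)$.

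Fix targets $d_q=\pm1$ and $e(x)=x^2/2$. Consider the training sets in which, for some $\mu=\pm1$, a fraction $p\ge1/2$ of the examples have $(z,v)=(\mu d_q,0)$ and the others have $(z,v)=(0,d_q)$. Then

$$E=\tfrac p2(\mu w-1)^2,\qquad(\partial_jE)^2=2pE\ge E,\qquad\partial_i\partial_jE=p,$$

so the family is strongly non-suspect with $W_0=0$.

An adversary answers $0$ for the first $m-1$ distinct input entries read in each example. When an $m$-th is requested, both halves of that example still contain an unread entry, and the adversary completes it to $(z,v)=(0,d_q)$. After at most $mn/2$ readings, at least half of the examples are still open, and they can all be completed to $(\mu d_q,0)$ for either sign $\mu$. At any $W$, the errors of the two resulting problems sum to $p(w^2+1)\ge1/2$. Hence, for $\epsilon_e\le1/4$, a deterministic algorithm that solves this family must read more than $mn/2$ entries in the worst case.

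## 6. Conclusions

Strong non-suspiciousness is a condition on individual coordinates, and the proof becomes short when it is used in that form. The bound on the first derivatives limits the total movement of the weights in one step, and the bound on the second derivatives turns this into a limit on the discretization error. Neither estimate involves the size of the network, so neither does the number of epochs.
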